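# On adaptive confidence intervals at a random point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $f$ from a Besov class $\mathcal F^*$ is observed in Gaussian white noise. An interval has to cover $f(X)$, with $X$ uniform on $[0,1]$, with probability $1-\alpha$. Equivalently, a confidence band may miss $f$ on a set of expected measure $\alpha$. We find the order of the smallest possible length on every Besov class embedded in $\mathcal F^*$, uniformly over $\alpha$ from a small constant down to exponentially small values. One interval attains it on all these classes. The optimal length is the largest of an estimation rate, a testing rate, and a third rate which involves moments of all even orders. As a consequence we obtain the exact polynomial size of the set that an adaptive band must leave uncovered. For fixed $\alpha$ we also show how to attain the true error quantile of an arbitrary estimate.

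**Key words:** Adaptive confidence bands, average coverage, Besov classes, minimax rates, moment matching

## 1 Introduction

Let an unknown function $f:[0,1]\to\mathbf R$ be observed in the white noise model

$$dY(x)=f(x)\,dx+N^{-1/2}dW(x),\qquad Y(0)=0, \tag{1}$$

the continuous analogue of regression with $N$ observations. It is known *a priori* that $f$ lies in a Besov class $\mathcal F^*=\mathcal F(s^*,p^*,q^*,L^*)$, defined in Section 2. One wants error bars which are valid on all of $\mathcal F^*$ and become shorter when $f$ belongs to a smaller class $\mathcal F=\mathcal F(s,p,q,L)$.

Two opposite answers are classical. Error bars which are valid at a given point, or at all points, cannot adapt to smoothness [15], [8]. Confidence balls in $L_2$ can. Juditsky and Lambert-Lacroix [12] proved that their best diameter on $\mathcal F$ is the larger of the estimation rate on $\mathcal F$ and the testing rate on $\mathcal F^*$ (see also [2], [3], [17]).

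The reason given in [12] for using an $L_2$-ball is that, through the Chebyshev inequality, it yields an interval for the value of $f$ at a random point. We study that interval directly and ask how short it can be.

### 1.1 Problem statement

Let $X$ be uniform on $[0,1]$ and independent of the data. Procedures may use auxiliary randomization.

**Definition 1 (Confidence interval at a random point)** *An estimate $f_N$ and a statistic $\tau_N\ge0$ form a confidence interval of level $1-\alpha$ on $\mathcal F^*$ if*

$$\sup_{f\in\mathcal F^*}P_f\big(|f(X)-f_N(X)|>\tau_N/2\big)\le\alpha. \tag{2}$$

*For $\mathcal F\subseteq\mathcal F^*$, we denote by $\Lambda_N(\mathcal F,\alpha)$ the infimum of $\sup_{f\in\mathcal F}E_f\tau_N$ over all such intervals.*

The probability in (2) is the expected measure of the set on which the band $f_N\pm\tau_N/2$ misses $f$. For fixed $\alpha$ the problem resembles that of $L_2$-balls, and for very small $\alpha$ it resembles that of uniform bands. We therefore let $\alpha$ depend on $N$.

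**Definition 2 (Adaptive in order interval)** *A confidence interval on $\mathcal F^*$ is adaptive in order if, for every Besov class $\mathcal F\subseteq\mathcal F^*$ and all large $N$, it satisfies $\sup_{f\in\mathcal F}E_f\tau_N\le C\Lambda_N(\mathcal F,\alpha)$. Here $C$ may depend on the two classes, but not on $N$ or $\alpha$.*

**Comment:** average coverage goes back to Wahba [19] and Nychka [16]. Related procedures for fixed $\alpha$ are given in [10] and, using second and fourth moments, in [1].

The closest earlier work is that of Cai, Low and Ma [5]. They construct bands which leave a small set uncovered and adapt over Hölder classes with $s^*\le s\le2s^*$, and they show that this range is maximal. To our knowledge, the optimal relation between the width and the size of the uncovered set was not known.

Other ways to relax the problem of bands are to remove functions from the model [9] or to use $L_p$-balls [6]. No function is removed here.

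### 1.2 Result summary

Put $\ell=\log(1/\alpha)$ and

$$\Phi(s,p,u)=\min\Big\{\alpha^{-\frac1{p(2s+1)}}\Big(\frac uN\Big)^{\frac s{2s+1}},\ \Big(\frac uN\Big)^{\frac{s-1/p}{2s-2/p+1}}\Big\},$$

$$\Psi_k(s,p)=\alpha^{-1/p}\big(N\alpha^{1/k-2/p}\big)^{-\frac{2ks}{2k(2s+1)-1}},\qquad \alpha_N^*=N^{-\frac1{4s^*+2-2/p^*}}.$$

The *estimation rate* is $\varphi_N=\Phi(s,p,\ell)$. In the *dense zone* $\alpha\ge\alpha_N^*$, the *testing rate* and the *masking rate* are

$$\rho_N=\Psi_1(s^*,p^*),\qquad \zeta_N=\sup_{k\ge2}\,\min\{\Psi_k(s^*,p^*),\Psi_k(s,2k-2)\}.$$

In the *sparse zone* $\alpha<\alpha_N^*$, we put $\ell^*=\log(e\alpha_N^*/\alpha)$, $\rho_N=\Phi(s^*,p^*,\ell^*)$ and $\zeta_N=0$.

Our main result is that there is $\alpha_0>0$ such that, for every Besov class $\mathcal F\subseteq\mathcal F^*$ and uniformly in $e^{-N}\le\alpha\le\alpha_0$,

$$\Lambda_N(\mathcal F,\alpha)\asymp\max(\varphi_N,\rho_N,\zeta_N). \tag{3}$$

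Moreover, an adaptive in order interval exists. The rate $\varphi_N$ is the optimal length when $\mathcal F$ is known, so $\rho_N$ and $\zeta_N$ describe the cost of not knowing it. We note three consequences.

1. *Adaptive bands can cover all but a polynomially small set.* For Hölder classes with $s^*<s<2s^*$, the width $(\log N/N)^{s/(2s+1)}$ is compatible with $\alpha=N^{-\gamma}$ exactly when $\gamma\le\gamma^*$. The exponent $\gamma^*>0$ is given in Corollary 1.

2. *The two rates of [12] do not suffice.* The masking rate can exceed both $\varphi_N$ and $\rho_N$ by a power of $N$. The reason is that many small coefficients of a smooth function can imitate the first $2k-1$ moments of a few large coefficients of a rough one. Every order $k$ is decisive for some pair of classes.

3. *The passage through an $L_2$-ball can lose a power of $N$ even for fixed $\alpha$.* In this case (3) equals $\max(N^{-s/(2s+1)},N^{-2s^*/(4s^*+1)})$ in order, for every $p^*$. When $p^*<2$, the second term is polynomially smaller than the $L_2$-testing rate which limits the balls of [12].

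For fixed $\alpha$ and $s<2s^*$ we go beyond rates. Theorem 2 gives an interval around any estimate whose half-length is asymptotically the true quantile of its error.

## 2 Besov classes and rates

Let $1$ and $\psi_{ji}$, $j\ge0$, $0\le i<2^j$, be the periodized orthonormal basis generated by a continuous Daubechies wavelet $\psi$ [7]. Let $\operatorname{supp}\psi\subseteq[0,S]$, with $S$ a power of two, and put $B=S\|\psi\|_\infty$. The support of $\psi_{ji}$ has measure at most $S2^{-j}$, and $\sum_i|\psi_{ji}|\le B2^{j/2}$.

For $v\in\mathbf R^m$ we use the normalized norms $|v|_p=(m^{-1}\sum_i|v_i|^p)^{1/p}$, which are nondecreasing in $p$. Let $\beta_j$ be the vector of coefficients $\beta_{ji}=\int f\psi_{ji}$. For $1\le p,q\le\infty$ and $s>1/p$, the class $\mathcal F(s,p,q,L)$ consists of the functions with

$$\Big|\int f\Big|+\Big\|\big(2^{j(s+1/2)}|\beta_j|_p\big)_{j\ge0}\Big\|_{\ell_q}\le L .$$

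These are the Besov bodies of [12]. Functions with a single nonzero level show that $\mathcal F\subseteq\mathcal F^*$ implies

$$L\le L^*,\qquad s\ge s^*,\qquad s-1/p\ge s^*-1/p^*. \tag{4}$$

Each rate is the value at which an increasing and a decreasing function of the resolution $m>0$ cross. The increasing functions are multiples of

$$\nu(m)=\sqrt{m/N},\qquad t_k(m)=\nu(m)(\alpha^2m)^{-1/(4k)} .$$

The decreasing ones are

$$b(m)=m^{-s}\min(m,1/\alpha)^{1/p},\qquad b^*(m)=m^{-s^*}\min(m,1/\alpha)^{1/p^*},$$

$$d^*(m)=m^{-s^*}\alpha^{-1/p^*},\qquad d_k(m)=m^{-s}\alpha^{-1/(2k)} .$$

Put $d_0=\infty$ and $M_k=\max_m\min(d^*,d_{k-1},t_k)$. Solving for the crossing points gives

$$\begin{aligned}
&\varphi_N=\max_m\min(b,\nu\sqrt\ell),\\
&\rho_N=M_1,\quad \zeta_N=\sup_{k\ge2}M_k&&\text{in the dense zone},\\
&\rho_N=\max_m\min(b^*,\nu\sqrt{\ell^*})&&\text{in the sparse zone}.
\end{aligned} \tag{5}$$

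In the dense zone $d^*(\alpha^{-2})\ge\nu(\alpha^{-2})=t_k(\alpha^{-2})$, so $M_1$ is attained at some $m\ge\alpha^{-2}$. In the sparse zone $b^*(m_*)\ge\nu(m_*)$, where $m_*=(\alpha_N^*)^{-2}$. Hence

$$\rho_N\ge\nu(\alpha^{-2})\ \text{ in the dense zone},\qquad \rho_N\ge\nu(m_*)\ \text{ in the sparse zone}. \tag{6}$$

## 3 Lower bounds for the length

In this section $e^{-N}\le\alpha\le\alpha_0$, where $\alpha_0>0$ depends only on the wavelet. The constant $c>0$ depends only on the wavelet and the classes $\mathcal F\subseteq\mathcal F^*$.

**Proposition 1** *Every confidence interval of level $1-\alpha$ on $\mathcal F^*$ satisfies $\sup_{f\in\mathcal F}E_f\tau_N\ge c\varphi_N$. In the sparse zone it also satisfies $E_0\tau_N\ge c\rho_N$ at $f=0$.*

The next bound holds even if the length varies with the point.

**Proposition 2** *Let $\alpha$ be in the dense zone, and suppose that (2) holds with a length $\tau_N(X)$ which may depend on $X$. Then*

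$$E_0\tau_N(X)\ge c\rho_N,\qquad \sup_{f\in\mathcal F}E_f\tau_N(X)\ge c\zeta_N .$$

Proposition 1 uses the usual priors of sparse detection [11]. Proposition 2 uses priors with matching moments, a method from the estimation of nonsmooth functionals [14], [4] which also underlies tolerant testing [13].

We do not claim that the logarithmic factors in Proposition 1 remain necessary for intervals of variable length.

## 4 Adaptive in order confidence interval

At each resolution level we look for a radius which bounds almost all coefficients of the error. The radii are then combined. The observations are split by adding and subtracting noise, as in [12].

**Algorithm 1** Put $\delta=\alpha/(5S)$, $\bar R=\sqrt{2\log(1/\delta)}$ and $\omega_k(r)=\min(r,r^{2k})$. Let $D$ be the absolute constant of Lemma 2 below. All auxiliary variables $\xi$ are independent and standard Gaussian.

1. With $y_{ji}=\int\psi_{ji}\,dY$, set
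$$z'_{ji}=(\sqrt N y_{ji}+\xi_{ji})/\sqrt2,\qquad z''_{ji}=(\sqrt N y_{ji}-\xi_{ji})/\sqrt2 .$$
These are independent $N(\theta_{ji},1)$ variables, where $\theta_{ji}=\sqrt{N/2}\,\beta_{ji}$.

2. Fix a level $j$ and put $m=2^j$. For each $k\ge1$ draw vectors $\xi^{(0)},\dots,\xi^{(2k)}\in\mathbf R^m$, with average $\bar\xi$, and set
$$z^{(t)}=z''_j/\sqrt{2k+1}+\xi^{(t)}-\bar\xi,\qquad t=0,\dots,2k .$$
These are independent $N(\theta_j/\sqrt{2k+1},I_m)$ vectors. For $r\in2^{\mathbf Z}$ compute
$$T(k,r)=\frac{4^{k+1}}{m\,\omega_k(r)}\sum_i\big(|z_i^{(0)}|-r/2\big)_+\prod_{t=1}^{2k}\operatorname{sign}z_i^{(t)} .$$

3. Call $(k,r)$ *admissible* if
$$r\le1,\ \ \delta^2mr^{4k}\ge D^k,\qquad\text{or}\qquad r>1,\ \ \min\big(\delta^2me^{r^2/128},\,\delta^{3/2}m\big)\ge D^k .$$
With $\min\emptyset=\infty$, set
$$\tilde R_j=\min\{\sqrt{2k+1}\,r:\ (k,r)\text{ admissible},\ T(k,r)\le\delta\},$$
$$R_j^*=L^*m^{-s^*}\min(m,1/\delta)^{1/p^*}/\nu(m),\qquad R_j=\min(\tilde R_j,R_j^*,\bar R).$$

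4. Put $\widehat\theta_{ji}=z'_{ji}1_{R_j=\bar R}$ and $w_j=\sqrt2\,\nu(2^j)R_j$. Output
$$\widehat f_N=Y(1)+\sqrt{2/N}\sum_{j,i}\widehat\theta_{ji}\psi_{ji},\qquad \widehat\tau_N=\frac{2\bar R}{\sqrt N}+2B\Big(\sum_{j\ge0}\sqrt{w_j}\Big)^2 . \tag{7}$$

**Comments:** at each level only finitely many $k$ are admissible, and the admissible $r$ are bounded away from zero. Thus $\tilde R_j>0$. The bound $R_j\le R_j^*$ makes both series in (7) converge.

The statistic $T(k,r)$ measures a moment of order $2k$ of the small coefficients, but only a first moment of the large ones. A few spikes therefore do not inflate it.

The square roots in (7) share the error probability among the levels according to the data. This avoids the logarithmic loss of a union bound.

**Theorem 1**

1. *For all $N$ and $0<\alpha<1$, the pair $(\widehat f_N,\widehat\tau_N)$ is a confidence interval of level $1-\alpha$ on $\mathcal F^*$.*

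2. *For every Besov class $\mathcal F\subseteq\mathcal F^*$ there are $C$ and $N_0$ such that, for $N\ge N_0$ and $e^{-N}\le\alpha\le1/e$,*
$$\sup_{f\in\mathcal F}E_f\widehat\tau_N\le C\max(\varphi_N,\rho_N,\zeta_N).$$

*Consequently, for $e^{-N}\le\alpha\le\alpha_0$, relation (3) holds and the interval is adaptive in order.*

**Corollary 1** *Let $\mathcal F\subseteq\mathcal F^*$, $p=p^*=\infty$, $s>s^*$, and $\alpha=N^{-\gamma}$ with $\gamma>0$. Then $\Lambda_N(\mathcal F,\alpha)=O\big((\log N/N)^{s/(2s+1)}\big)$ if and only if*

$$\gamma\le\gamma^*=\frac1{2s+1}\min\Big\{B_1,\ \min_{k\ge2}\max(A_k,B_k)\Big\},$$

*where*

$$A_k=\frac{2s(k-1)}{4s(k-1)+2k-1},\qquad B_k=k-\frac{(2k-1)s}{2s^*}.$$

*If $\gamma>\gamma^*$, a power of $N$ is lost, even by intervals of variable length.*

**Comment:** for $s^*=1$ and $s=5/4$ we get $\gamma^*=5/56$, whereas the testing rate alone would allow $6/56$. Between these two exponents $\zeta_N$ exceeds both other rates by a power of $N$.

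In general $A_k$ increases and $B_k$ decreases with $k$. For each $k\ge2$, continuity gives some $s\in(s^*,2s^*)$ with $A_k=B_k$. For that $s$, the order $k$ alone determines $\gamma^*$.

Now let $\alpha$ be fixed and let $\tilde f$ be a given Borel function. Put

$$Q_f(u)=\min\{t\ge0:\ P(|f(X)-\tilde f(X)|>t)\le u\}.$$

An oracle who knows $f$ would report $\tilde f(X)\pm Q_f(\alpha)$.

**Theorem 2** *Fix $0<\alpha<1$. There is a statistic $\widehat Q_N$, constructed from $Y$, $\tilde f$, $\alpha$ and $\mathcal F^*$, such that*

$$\inf_{f\in\mathcal F^*}P_f\big(\widehat Q_N\ge Q_f(\alpha)\big)\to1 .$$

*Moreover, for every $\mathcal F\subseteq\mathcal F^*$ with $s<2s^*$ and every $0<\epsilon<\alpha$,*

$$\inf_{f\in\mathcal F}P_f\big(\widehat Q_N\le Q_f(\alpha-\epsilon)+\epsilon N^{-s/(2s+1)}\big)\to1 .$$

*Both limits are uniform in $\tilde f$.*

**Comment:** if $W'$ is an independent Brownian motion, the observations $Y+aN^{-1/2}W'$ and $Y-a^{-1}N^{-1/2}W'$ are independent. For small fixed $a$ the first retains almost all the information. Any estimate computed from it can serve as $\tilde f$ and be calibrated on the second.

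For $\alpha<\alpha_0$ the condition $s<2s^*$ is necessary. To see this, take $\tilde f=f=0$ and use (11) below with $k=1$.

## 5 Proofs

We write $\lesssim$ for an inequality up to a constant depending only on the wavelet and the two classes. Dependence on a varying order $k$ is marked by a subscript. The letter $Z$ denotes a standard Gaussian variable.

### 5.1 Reduction of the lower bounds to one level

Fix $\kappa\in(0,1]$ such that the set $\{|\psi|\ge\kappa\}$ has measure at least $\kappa$. Let $m=2^j\ge S$, $n=m/S$ and $\nu=\nu(m)$. For $\theta\in\mathbf R^n$ put

$$f_\theta=N^{-1/2}\sum_{i=0}^{n-1}\theta_i\psi_{j,Si}.$$

These wavelets do not overlap. Under $f_\theta$ the data amount to a $N(\theta,I_n)$ vector and independent noise. Furthermore,

$$\nu|\theta|_p\le Lm^{-s}\ \Rightarrow\ f_\theta\in\mathcal F,\qquad \nu|\theta|_{p^*}\le L^*m^{-s^*}\ \Rightarrow\ f_\theta\in\mathcal F^*. \tag{8}$$

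Given a confidence interval, draw $U$ uniformly from $\{|\psi|\ge\kappa\}$ and set

$$x_i=\frac{U+Si}m,\qquad \widehat\theta_i=\frac{f_N(x_i)}{\nu\psi(U)},\qquad r_i=\frac{\tau_N(x_i)}{2\kappa\nu}.$$

Say that $i$ is *missed* if $|\widehat\theta_i-\theta_i|>r_i$. In that case the interval fails at $x_i$. For a uniformly chosen $i$, the density of $x_i$ is at most $S/\kappa$. Hence, with $\alpha'=S\alpha/\kappa$, whenever $f_\theta\in\mathcal F^*$,

$$\frac1n\sum_iP_\theta(i\text{ is missed})\le\alpha',\qquad E_\theta\tau_N(X)\gtrsim\frac\nu n\sum_iE_\theta r_i . \tag{9}$$

We take $\alpha_0$ so small that $\alpha'\le\min(\sqrt\alpha,8^{-8})$.

### 5.2 Proof of Proposition 1

Here all $r_i$ have a common value $r$. Put $\lambda(m)=\log(1+1/(\alpha^2m))$, so that $\lambda\le3\ell$. We show that at every level $m\ge S$,

$$\text{(a)}\ \ \sup_{f\in\mathcal F}E_f\tau_N\gtrsim\min(b,\nu\sqrt\ell),\qquad \text{(b)}\ \ E_0\tau_N\gtrsim\min(b^*,\nu\sqrt\lambda). \tag{10}$$

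Define $\mu$ by letting $\mu\nu$ be $c_1$ times the relevant right-hand side, with $c_1$ a small constant. Then $e^{\mu^2}\le\alpha'^{-1/4}$.

Let $M$ be the largest power of two not exceeding $\min(n,1/(8\alpha'))$, and divide the coordinates into blocks of length $M$. Consider vectors which have at most one nonzero entry in each block, equal to $\mu$. Since $M\asymp\min(m,1/\alpha)$, relation (8) places the corresponding functions in $\mathcal F$ in case (a), and in $\mathcal F^*$ in case (b).

*Suppose that $\alpha'\le n^{-2}$.* Compare $\theta=0$ with $\theta=(\mu,0,\dots,0)$. Under each, the first coordinate is missed with probability at most $n\alpha'\le\sqrt{\alpha'}$. If $r<\mu/2$, its interval excludes $0$ or $\mu$. A change of measure and the Cauchy–Schwarz inequality give

$$P_0(r<\mu/2)\le\sqrt{\alpha'}+e^{\mu^2/2}\alpha'^{1/4}\le1/2 .$$

This proves (10) in this case.

*Suppose that $\alpha'>n^{-2}$.* Then $M\ge\alpha'^{-1/2}$. Place one entry $\mu$ uniformly in each block, independently, and let $\bar P$ be the resulting mixture.

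Fix a block. Let $\mathcal E_i$ be the event that $i$ is its only index with $\widehat\theta_i>\mu/2$. These events are disjoint. Condition on the other blocks, and let $P_{(0)}$ be the law under which this block is zero. The probability that the spike is identified in this way is at most

$$\frac1M\sum_ie^{\mu^2/2}P_{(0)}(\mathcal E_i)^{1/2}\le e^{\mu^2/2}M^{-1/2}\le\frac18 .$$

If $r<\mu/2$ and the spike is not identified, some index of the block is missed. By (9), $\alpha'\ge M^{-1}(\bar P(r<\mu/2)-1/8)$. Thus $\bar P(r<\mu/2)\le1/4$, which proves (a).

In case (b) we also use

$$1+\chi^2(\bar P,P_0)=\Big(1+\frac{e^{\mu^2}-1}M\Big)^{n/M}\le\exp\Big(\frac{n(e^{\mu^2}-1)}{M^2}\Big).$$

If $M=n$, the exponent is at most $\alpha'^{1/4}$. Otherwise $n/M^2\lesssim\alpha^2m$, while $e^{\mu^2}-1\le c_1^2/(\alpha^2m)$ by concavity. For small $c_1$ the total variation distance is therefore at most $1/4$. Hence $P_0(r<\mu/2)\le1/2$, and (b) follows.

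It remains to choose the level. Since $\ell\le N$, the relevant crossing points in (5) are bounded away from zero. Rounding them to powers of two which are at least $S$ costs a constant factor. So (a) gives $\varphi_N$.

In the sparse zone, let $\bar m$ be the crossing point of $b^*$ and $\nu\sqrt{\ell^*}$. Then

$$\bar m^{s^*+1/2}\le\alpha^{-1/p^*}\sqrt N,\qquad m_*^{s^*+1/2}=(\alpha_N^*)^{-1/p^*}\sqrt N .$$

As $s^*>1/p^*$, we get $\bar m/m_*\le\alpha_N^*/\alpha$. Therefore $\lambda(\bar m)\ge\log(1+\alpha_N^*/\alpha)\ge\ell^*/2$, and (b) gives $\rho_N$. ∎

### 5.3 Proof of Proposition 2

Fix $k\ge1$ and a level $m\ge\alpha^{-2}$. Put

$$\epsilon=8\alpha',\qquad \mu=\frac{c_1}\nu\min(d^*,d_{k-1},t_k),\qquad a=\min\Big(\mu,\frac{Lm^{-s}}{2\nu}\Big).$$

The small constant $c_1$ will not depend on $k$. Note that $\mu\le c_1$. Let $\Gamma$ be the uniform law on $\{-\mu,\mu\}$.

**Construction of the priors.** There is a symmetric signed measure $\eta$ on $[-a,a]$ which has the same moments of orders $0,\dots,2k-1$ as $\Gamma$, and whose total variation satisfies

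$$\|\eta\|\le(2\mu/a)^{2k-2},\qquad \epsilon\|\eta\|\le1 .$$

If $k=1$, take the unit mass $\delta_0$ at zero. If $k\ge2$ and $a=\mu$, take $\eta=\Gamma$.

Otherwise we use the extremal property of Chebyshev polynomials: a polynomial of degree at most $2k-2$ which is bounded by $1$ on $[-a,a]$ is bounded by $(2\mu/a)^{2k-2}$ at $\pm\mu$. The Hahn–Banach theorem and symmetrization give $\eta$ with the first bound. The second follows for small $c_1$, because $(2\mu/a)^{2k-2}\le(4c_1/L)^{2k-2}/\alpha$.

Define the probability measures

$$G_0=\epsilon\eta_++(1-\epsilon\|\eta_+\|)\delta_0,\qquad G_1=G_0+\epsilon(\Gamma-\eta)=\epsilon\Gamma+(1-\epsilon)G'.$$

Both $G_0$ and the probability measure $G'$ are supported in $[-a,a]$. By (8), the prior $G_0^{\otimes n}$ is supported in $\mathcal F$. For $k=1$ it is concentrated at zero. Let $\bar P$ be the law of the data under this prior.

**The mixtures are close.** The differences $\Delta_t$ between the moments of $G_1$ and $G_0$ vanish for $t<2k$. For $t\ge2k$,

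$$|\Delta_t|\le\epsilon\big(\mu^t+(2\mu/a)^{2k-2}a^t\big)\le\epsilon(2\mu)^t .$$

Let $\phi$ be the standard Gaussian density and $g_i=G_i*\phi$. Symmetry gives $g_0\ge e^{-\mu^2/2}\phi$. Expanding in Hermite polynomials, we obtain

$$\chi^2(g_1,g_0)\le e^{\mu^2/2}\sum_{t\ge2k}\frac{\Delta_t^2}{t!}\le2\epsilon^2(2\mu)^{4k}\le\frac{2\epsilon^2(2c_1)^4}{\alpha^2m}\lesssim\frac{c_1}n .$$

So, for small $c_1$, products of at most $n$ copies of $g_0$ and of $g_1$ are within $1/16$ in total variation.

**Short intervals miss too often.** Generate $\theta$ from $G_1^{\otimes n}$ by *marking* each coordinate with probability $\epsilon$. Marked coordinates are drawn from $\Gamma$ and the others from $G'$. Let $P^{(i)}$ be the joint law of $\theta$ and the data, given that $i$ is marked. For small $c_1$ it has three properties.

- The law of the data is within $1/16+\mu\le1/8$ of $\bar P$ in total variation.
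- The expected proportion of marked coordinates is at most $\epsilon+1/n\le2\epsilon$. So with probability at least $15/16$ we have $|\theta|_{p^*}\le a+\mu(32\epsilon)^{1/p^*}$. By (4) and (8), this implies $f_\theta\in\mathcal F^*$.
- The sign of $\theta_i$ is uniform and independent of the other coordinates. Hence $\widehat\theta_i\theta_i\le0$ with probability at least $P(Z>\mu)\ge7/16$.

If $\widehat\theta_i\theta_i\le0$ and $r_i<\mu$, then $i$ is missed. Integrating (9) over $\{f_\theta\in\mathcal F^*\}$ yields

$$\alpha'\ge\epsilon\Big(\frac7{16}-\frac1{16}-\frac18-\frac1n\sum_i\bar P(r_i\ge\mu)\Big).$$

Since $\epsilon=8\alpha'$,

$$\frac1n\sum_i\bar P(r_i\ge\mu)\ge\frac18 . \tag{11}$$

By (9), the expected length under $\bar P$ is $\gtrsim\min(d^*,d_{k-1},t_k)(m)$, uniformly in $k$.

If $M_k$ is attained at a point $m\ge\alpha^{-2}$, rounding up to a power of two gives the lower bound $cM_k$. This covers $k=1$. Otherwise $M_k\le t_k(\alpha^{-2})\le M_1$ by (6). The proposition follows from (5). ∎

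### 5.4 Proof of Theorem 1

We first study one level and drop the index $j$. For $v\in\mathbf R^m$ put

$$V(v,R)=\frac1m\sum_i\frac{|v_i|}R\,1_{|v_i|>R},\qquad V(v,\infty)=0 .$$

This function is nonincreasing in $R$. Let $x=\theta/\sqrt{2k+1}$ and $\mu=\mu(k,r)=ET(k,r)$. In the next three lemmas $\theta\in\mathbf R^m$ is arbitrary, and the constants $c$, $C$, $C_0$ are absolute.

**Lemma 1** *For $1\le u\le2k$,*

$$V(\theta,\sqrt{2k+1}\,r)\le\mu\le2\cdot4^{k+1}\frac{|x|_u^u}{\omega_k(r)},\qquad\text{and}\quad \mu\le C_k\frac{|x|_u^u}{r^u}\ \text{ if }r>1. \tag{12}$$

*Moreover,*

$$\operatorname{Var}T(k,r)\le\frac{C_0^k}m\times\begin{cases}r^{-4k},&r\le1,\\ e^{-r^2/64}+r^{-3/2}\sqrt\mu,&r>1.\end{cases} \tag{13}$$

**Proof:** Consider one summand $\Xi=H\prod_t\operatorname{sign}z_i^{(t)}$, where $H=(|z_i^{(0)}|-r/2)_+$. Write $y=|x_i|$, $g=EH$ and $\sigma=P(|Z|\le y)$. Then

$$E\Xi=g\sigma^{2k}\ge0,\qquad \tfrac12\min(y,1)\le\sigma\le\min(y,1),\qquad \max(y,E|Z|)-\tfrac r2\le g\le y+1 .$$

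If $y>r$ or $r\le1$, then $g\ge\frac14\max(y,1)$, so that

$$E\Xi\ge4^{-k-1}\omega_k(y). \tag{14}$$

Since $\omega_k(y)/\omega_k(r)\ge y/r$ for $y>r$, the first inequality in (12) follows. The second follows from $E\Xi\le2\omega_k(y)\le2y^u$.

Let $r>1$. If $y\le r/4$, then $g\le E(|Z|-r/4)_+\le e^{-r^2/32}$, so $E\Xi\le e^{-r^2/32}y^u$. If $y>r/4$, then $E\Xi\le5y$ and $\sigma\ge1/8$. In both cases

$$E\Xi\le C_kr^{1-u}y^u,\qquad g\le e^{-r^2/32}+64^kE\Xi . \tag{15}$$

The first of these bounds completes (12).

As $H$ is a 1-Lipschitz function of a Gaussian variable of unit variance,

$$\operatorname{Var}\Xi=\operatorname{Var}H+g^2(1-\sigma^{4k})\le1+4k(y+1)^2P(|Z|>y)\le Ck .$$

This gives (13) for $r\le1$. If $g\le1$, then $EH^3\le C$, and so $\operatorname{Var}\Xi\le EH^2\le(gEH^3)^{1/2}\le C\sqrt g$. Thus $\operatorname{Var}\Xi\le Ck\sqrt g$ in all cases. For $r>1$, insert (15) and average over $i$, using the concavity of the square root. ∎

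**Lemma 2** *If the absolute constant $D\ge C_0$ is large enough, then $EV(\theta,\tilde R)\le3\delta$.*

**Proof:** By (12),

$$V(\theta,\tilde R)\le2\delta+\sum\mu(k,r)\,1_{T(k,r)\le\delta},$$

where the sum is over the admissible pairs with $\mu>2\delta$. By the Chebyshev inequality, each term has expectation at most $4\operatorname{Var}T/\mu$.

For $r\le1$ this is at most $2C_0^k/(\delta mr^{4k})$. By admissibility, these terms add up over $r$ to at most $4\delta(C_0/D)^k$. For $r>1$, (13) and admissibility give the bound

$$4\delta(C_0/D)^k\big(e^{-r^2/128}+r^{-3/2}\big).$$

For large $D$ the sum over $k$ and dyadic $r$ is at most $\delta$. ∎

**Lemma 3**

(a) *Put $\bar r=k^{-1/2}|\theta|_{2k}\,\delta^{-1/(2k)}+(\delta^2m)^{-1/(4k)}$. If $\bar r\le c$, then $E\tilde R\le C\sqrt k\,\bar r$.*

(b) *Let $1\le u\le2k$, $h=|\theta|_u\delta^{-1/u}$ and $\lambda=\log(1+1/(\delta^2m))$. Then*

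$$E\min(\tilde R,\bar R)\le C_k\big(h+h^{u/(2k)}+\lambda^{1/(4k)}+\lambda^{1/2}\big).$$

**Proof:** Suppose that

$$(k,r_0)\text{ is admissible},\qquad \mu(k,r)\le\delta/2\ \text{ for all dyadic }r\ge r_0 . \tag{16}$$

All these pairs $(k,r)$ are then admissible. From (13) we get the following bounds on $\delta^{-2}\operatorname{Var}T(k,r)$:

- $(r_0/r)^{4k}$ if $r\le1$;
- $Cr_0^{4k}r^{-3/2}$ if $r_0\le1<r$;
- $Cr^{-3/2}$ if $r_0>1$.

Therefore $P(\tilde R>\sqrt{2k+1}\,r)\le P(T(k,r)>\delta)\le C(r_0/r)^{3/2}$. It follows that $E\tilde R\le C\sqrt k\,r_0$.

For (a), take a dyadic $r_0\in[C\bar r,2C\bar r]$ with $C$ large. If $c$ is small, then $r_0\le1$. Now (16) follows from (12) and the monotonicity of $\omega_k$.

For (b), suppose first that $\delta^{3/2}m<D^k$. Then $\lambda\ge D^{-k}\log(1+\delta^{-1/2})\ge D^{-k}\bar R^2/4$, and the claim holds.

Otherwise take a dyadic $r_0$ within a factor two of $C_k'(h+h^{u/(2k)}+\lambda^{1/(4k)}+\lambda^{1/2})$, with $C_k'$ large. The bound on $\mu$ in (16) follows from (12). We check admissibility in three cases.

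- If $r_0\le1$, then $\lambda\le1$, so $\delta^2m\ge1/(2\lambda)$ and $\delta^2mr_0^{4k}\ge D^k$.
- If $r_0>1$ and $\lambda\le D^{-k}/2$, then already $\delta^2m\ge D^k$.
- If $r_0>1$ and $\lambda>D^{-k}/2$, then $r_0^2/128\ge\lambda+k\log D$, while $\delta^2me^\lambda\ge1$. ∎

**Proof of the coverage.** Let $f\in\mathcal F^*$. Put $\Sigma=\sum_j\sqrt{w_j}$ and $\pi_j=\sqrt{w_j}/\Sigma$, so that $\sum_j\pi_j=1$. Call $(j,i)$ *bad* if $|\theta_{ji}-\widehat\theta_{ji}|>R_j/\pi_j$.

Outside the supports of the bad wavelets, the wavelet part of $f-\widehat f_N$ is bounded by $B\sum_jw_j/\pi_j=B\Sigma^2$. The union of these supports has measure at most

$$S\sum_j\pi_jV(\theta_j-\widehat\theta_j,R_j).$$

Condition on all the $\tilde R_j$, which are independent of $z'$. There are three cases at level $j$.

- If $R_j=\bar R$, the conditional mean of $V(\theta_j-\widehat\theta_j,R_j)$ is $\bar R^{-1}E|Z|1_{|Z|>\bar R}\le\delta$.
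- If $R_j=R_j^*<\bar R$, this quantity equals $V(\theta_j,R_j^*)$. It vanishes when $m\le1/\delta$ or $p^*=\infty$. Otherwise it is at most $(|\theta_j|_{p^*}/R_j^*)^{p^*}\le\delta$.
- In the remaining case it equals $V(\theta_j,\tilde R_j)$.

The conditional mean is thus at most $\delta+V(\theta_j,\tilde R_j)$.

The variables $\tilde R_j$ are independent. When the others are fixed, $\pi_j$ is nondecreasing in $\tilde R_j$, whereas $V(\theta_j,\tilde R_j)$ is nonincreasing. Oppositely monotone functions of one variable have nonpositive covariance, so Lemma 2 gives

$$E\,\pi_jV(\theta_j,\tilde R_j)\le3\delta\,E\pi_j .$$

The expected measure of the bad supports is therefore at most $4S\delta$. Finally, $|Y(1)-\int f|>\bar R/\sqrt N$ with probability at most $\delta$. The probability in (2) is at most $(4S+1)\delta\le\alpha$.

**Proof of the bound on the length.** Let $f\in\mathcal F$. Put $w(2^j)=E_fw_j$, and for any nonnegative function $w$ of the level write

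$$\langle w\rangle=\Big(\sum_j\sqrt{w(2^j)}\Big)^2 .$$

By the Minkowski inequality, $E_f\widehat\tau_N\lesssim\sqrt{\ell/N}+\langle w\rangle$. Since $\sqrt{\ell/N}\le\varphi_N$, it suffices to bound $\langle w\rangle$.

We use two elementary facts. First, $\langle w+w'\rangle\le2\langle w\rangle+2\langle w'\rangle$. Second, if $w(m)\le M\min(m/\bar m,\bar m/m)^c$ for a fixed $c>0$, then $\langle w\rangle\lesssim M$. This applies to each of the minima in (5).

*Step 1: a bound which uses only $\mathcal F^*$.* By construction,

$$w\lesssim\min(b^*,\nu\sqrt\ell), \tag{17}$$

so $\langle w\rangle\lesssim\Phi(s^*,p^*,\ell)$. This proves the theorem if $(s,p)=(s^*,p^*)$. It also proves it when $\alpha\le(\alpha_N^*)^{1+\eta}$ for any fixed $\eta>0$, because then $\ell\le(1+1/\eta)\ell^*$.

From now on $(s,p)\ne(s^*,p^*)$.

*Step 2: finitely many moments.* Fix a finite $\bar p\in[1,p]$ with $s\bar p>1$, and let $K=\lceil\bar p/2\rceil$. For $u\le\bar p$ we have $|\theta_j|_u\le Lm^{-s}/\nu(m)$. Put

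$$h(m)=m^{-s}\alpha^{-1/\bar p}/\nu(m),\qquad \bar d=\nu\big(h+h^{\bar p/(2K)}\big).$$

Both terms of $\bar d$ are negative powers of $m$, since $2K<\bar p+2<(2s+1)\bar p$. Let $\bar m$ solve $h(\bar m)=\sqrt\ell$. Then

$$\big\langle\min(\nu\sqrt\ell,\bar d)\big\rangle\lesssim\bar\varphi:=\nu(\bar m)\sqrt\ell=\alpha^{-\frac1{\bar p(2s+1)}}(\ell/N)^{\frac s{2s+1}} . \tag{18}$$

Apply Lemma 3(b) with $u=2k$ for $k<K$, and with $u=\bar p$ for $k=K$. Since $\lambda^{1/(4k)}+\lambda^{1/2}\le C_k(\delta^2m)^{-1/(4k)}$, there is a constant $C$ such that

$$w\le C\max(d_k,t_k)\quad(k<K),\qquad w\le C\max(\bar d,t_K).$$

At a given level, consider the first $k\le K$ for which $w\le Ct_k$. Then also $w\le Cd_{k-1}$. If there is no such $k$, then $w\le C\bar d$. Together with (17) and $b^*\le d^*$, this yields

$$w\lesssim\sum_{k=1}^K\min(d^*,d_{k-1},t_k)+\min(\nu\sqrt\ell,\bar d). \tag{19}$$

In the dense zone we conclude that

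$$\langle w\rangle\lesssim\rho_N+\zeta_N+\bar\varphi . \tag{20}$$

If $p<\infty$, take $\bar p=p$. When $\bar m\ge1/\alpha$ we have $\bar\varphi=\varphi_N$. Otherwise $\bar\varphi\le\nu(\ell/\alpha)\le\nu(\alpha^{-2})\le\rho_N$ by (6). This settles the dense zone for finite $p$.

*Step 3: the rest of the sparse zone.* By (4), $2s-1/p>2s^*-1/p^*$. Choose $\bar p$ as in Step 2 and $\eta>0$ such that

$$2s-(1+\eta)/\bar p>2s^*-1/p^* .$$

By Step 1 we may assume that $(\alpha_N^*)^{1+\eta}\le\alpha<\alpha_N^*$.

Since $\nu(m_*)=(\alpha_N^*)^{2s^*-1/p^*}$, we have $h(m_*)\le N^{-c}$ for some $c>0$. Hence $\bar m\le N^{-c'}m_*$ for some $c'>0$. As $\ell\lesssim\log N$, it follows that $\bar\varphi\lesssim\nu(m_*)$.

In Lemma 3(b) we now have $1+\lambda\lesssim\ell^*+\log_+(m_*/m)$. Using that lemma with $k=K$, and (17), we obtain

$$w\lesssim\min(\nu\sqrt\ell,\bar d)+\min(b^*,\nu\sqrt{\ell^*})+\nu\sqrt{\log_+(m_*/m)} .$$

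By (18), (5) and (6), $\langle w\rangle\lesssim\rho_N+\nu(m_*)\lesssim\rho_N$.

*Step 4: the dense zone with $p=\infty$.* Here $\alpha\ge N^{-1/2}$ and $\varphi_N=(\ell/N)^{s/(2s+1)}$. Write

$$m_0=N^{1/(2s+1)},\qquad \alpha=m_0^{-A},\qquad m=m_0^{1+v}.$$

The logarithms to base $m_0$ of $m_0^sd^*$, $m_0^sd_{k-1}$ and $m_0^st_k$ are, respectively,

$$s-s^*+\frac A{p^*}-s^*v,\qquad \frac A{2k-2}-sv,\qquad \frac{(2k-1)v-1+2A}{4k}. \tag{21}$$

Put $A_\infty=s/(2s+1)$. Since $(s,p)\neq(s^*,p^*)$, we have $s-s^*+A_\infty/p^*>0$. Fix a large $k$, and $v$ with

$$\frac1{2k-1}<(2s+1)v<\frac1{2k-2}.$$

All three numbers in (21) are then positive at $A=A_\infty$. They are continuous and nondecreasing in $A$. So there are $0<\bar A<A_\infty$ and $c>0$ such that, for large $N$, $\zeta_N\ge N^c\varphi_N$ whenever $A\ge\bar A$.

If $A\ge\bar A$, take $\bar p$ so large that $\bar\varphi\le N^{1/(2\bar p)}\varphi_N\le\zeta_N$. Then (20) gives the claim.

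If $A<\bar A$, we need orders $k$ which vary with the level. Put $m_1=(N/\ell)^{1/(2s+1)}$ and $m=um_1$. Then

$$\nu\sqrt\ell=\varphi_N\sqrt u,\qquad |\theta_j|_\infty\le L\sqrt\ell\,u^{-s-1/2}.$$

Fix $A'\in(\bar A,A_\infty)$. For large $N$ we have $\ell\le A'\log m_1$. Since $A'<A_\infty$, we can choose $s'\in(0,s)$ and $v_0,c>0$ with

$$\frac{1-2A'}{2A'/s'+4v_0}\ge\frac12+c .$$

Let $u_0$ be a large constant. We divide the levels into three groups.

For $u\le u_0$, (17) gives $w\lesssim\varphi_N\sqrt u$.

For $u_0<u\le m_1^{v_0}$, take $k=\lceil\ell/(2s'\log u)\rceil$, so that $k\le2\ell$. Then

$$\alpha^{-1/(2k)}\le u^{s'},\qquad 4k\le\Big(\frac{2A'}{s'}+4v_0\Big)\frac{\log m_1}{\log u},\qquad \alpha^2m\ge m_1^{1-2A'} .$$

The last two bounds give $(\alpha^2m)^{-1/(4k)}\le u^{-1/2-c}$. The quantity $\bar r$ of Lemma 3(a) therefore satisfies

$$\bar r\lesssim\sqrt{\log u}\;u^{s'-s-1/2}+u^{-1/2-c}\lesssim u^{-1/2-c'}$$

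for some $c'>0$. For large $u_0$ the lemma applies, and $w\lesssim\nu\sqrt\ell\,\bar r\lesssim\varphi_Nu^{-c'}$.

For $u>m_1^{v_0}$, use (19) with $\bar p=2K$ and a fixed $K\ge\max(A'/(sv_0),1/s)$. Its last term is at most

$$\bar d=2\varphi_Nu^{-s}\alpha^{-1/(2K)}\le2\varphi_Nu^{-s/2}.$$

Summing over the three groups gives $\langle w\rangle\lesssim\varphi_N+\rho_N+\zeta_N$. The final assertion of the theorem follows from Propositions 1 and 2. ∎

### 5.5 Proof of Corollary 1

Note that $\gamma^*<1/(4s^*+2)$. An interval which is valid for some $\alpha$ remains valid for larger $\alpha$. It therefore suffices to consider the dense zone.

Use (21) with $A=(2s+1)\gamma$. The first exponent is positive for $v<(s-s^*)/s^*$. The second is positive for $v<A/(s(2k-2))$, and is absent when $k=1$. The third is positive for $v>(1-2A)/(2k-1)$.

These conditions are compatible exactly when $A>B_k$ and, if $k\ge2$, also $A>A_k$. In that case $M_k$ exceeds $m_0^{-s}$ by a power of $N$. Otherwise $M_k\le m_0^{-s}$. Now apply Theorem 1 and Proposition 2. ∎

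### 5.6 Proof of Theorem 2

Let $f_J$ be the projection of $f$ onto the constants and the levels $j<J$. We bound $f-f_J$ in $L_1$, and we estimate the law of $(f_J-\tilde f)(X)$ by kernel deconvolution [18]. Put $\eta=1/\log\log N$.

**Fine levels.** Let $T_j$ be the statistic $T(1,1)$ at level $j$, let $\mu_j=ET_j$, and put $\delta_j=(j+\log N)2^{-j/2}$. By (13) and the Chebyshev inequality, with probability tending to one uniformly in $f$,

$$|T_j-\mu_j|\le\delta_j\quad\text{for all }j. \tag{22}$$

Let $x=\theta_j/\sqrt3$. By (14), $\mu_j\ge m^{-1}\sum_i\min(|x_i|,x_i^2)$, so $|x|_1\le\mu_j+\sqrt{\mu_j}$. Put $\widehat\mu_j=(T_j+\delta_j)_+$. On the event (22), for $f\in\mathcal F^*$ and all $J$,

$$\|f-f_J\|_1\le\Delta_J:=B\sum_{j\ge J}\min\Big\{\sqrt6\,\nu(2^j)\big(\widehat\mu_j+\widehat\mu_j^{1/2}\big),\ L^*2^{-js^*}\Big\}.$$

**Coarse levels.** The projection estimate is $\widehat f_J=f_J+\xi$, where $\xi$ is a centered Gaussian process. Its variance $v(x)$ is known and is at most $C\nu^2$, with $\nu=\nu(2^J)$. Since the scaling function has compact support, values of $\xi$ at periodic distance greater than $C2^{-J}$ are independent.

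The statistic

$$\widehat\phi_J(y)=\int_0^1\exp\big(\mathrm iy(\widehat f_J-\tilde f)(x)+y^2v(x)/2\big)\,dx$$

is unbiased for the characteristic function $\phi_J$ of $(f_J-\tilde f)(X)$. Its integrand has variance $e^{y^2v(x)}-1$, so

$$E|\widehat\phi_J(y)-\phi_J(y)|^2\le C2^{-J}y^2\nu^2e^{Cy^2\nu^2}.$$

Let $U$ be an independent variable with characteristic function $(1-|y|)_+$. It satisfies $P(|U|>t)\le C/t$. Put $h_J=C_1\nu/\sqrt J$, and let $F_J$ be the distribution function of $|(f_J-\tilde f)(X)+h_JU|$. We estimate it by

$$\widehat F_J(t)=\frac1\pi\int\frac{\sin yt}y\,\widehat\phi_J(y)\,(1-h_J|y|)_+\,dy .$$

By Fourier inversion, the same formula with $\phi_J$ gives $F_J$. Hence, for large $C_1$,

$$E\sup_t|\widehat F_J-F_J|\le C2^{-J/2}(\nu/h_J)e^{C\nu^2/h_J^2}\le C2^{-J/4}.$$

So, with probability tending to one uniformly in $f$ and $\tilde f$,

$$\sup_t|\widehat F_J-F_J|\le\eta\quad\text{for all }J\ge\sqrt{\log N}. \tag{23}$$

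**The quantile.** Put $\varepsilon_J=(\Delta_J+Ch_J)/\eta$ and

$$\widehat Q_N=\inf_{J\ge\sqrt{\log N}}\Big(\varepsilon_J+\inf\{t\ge0:\ \widehat F_J(t)\ge1-\alpha+3\eta\}\Big).$$

Suppose that (22) and (23) hold. By the Markov inequality, $(f-\tilde f)(X)$ and $(f_J-\tilde f)(X)+h_JU$ differ by more than $\varepsilon_J$ with $(X,U)$-probability at most $2\eta$. Therefore

$$Q_f(\alpha)\le\widehat Q_N\le Q_f(\alpha-6\eta)+2\inf_{J\ge\sqrt{\log N}}\varepsilon_J .$$

The left inequality is the first assertion.

Now let $f\in\mathcal F$, $m_0=N^{1/(2s+1)}$ and $2^J\asymp m_0\sqrt{\log N}$. Then $h_J\lesssim m_0^{-s}(\log N)^{-1/4}$.

Put $u=\min(p,2)$. By (12), $\mu_j\lesssim(2^j/m_0)^{-u(s+1/2)}$, and $u(2s+1)>2$. On the event (22) we have $\widehat\mu_j\le\mu_j+2\delta_j$, which is bounded for $j\ge J$. Hence, for some $c>0$,

$$\Delta_J\lesssim m_0^{-s}(2^J/m_0)^{-c}+\sum_j\min\big(\nu(2^j)\sqrt{\delta_j},\,2^{-js^*}\big)\lesssim m_0^{-s}(\log N)^{-c/2}+N^{-\frac{2s^*}{4s^*+1}}\sqrt{\log N}.$$

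If $s<2s^*$, it follows that $\varepsilon_J=o(m_0^{-s})$. This proves the second assertion. ∎
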